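# Identifying Role Model Effects in Rolling-Admission Communities Under Arbitrary Latent Homophily

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residents of a therapeutic community (TC) choose their own friends among a limited number of contemporaries, so their latent positions cannot be estimated consistently. We show that rolling admission makes such estimation unnecessary. We assume Poisson admissions, conditionally independent ties and bounded expected degree. Friends who leave after a resident can then measure that resident's propensity to have friends who leave earlier. This gives a closed-form, root-$n$ consistent estimator of the share of graduations caused by role models, with no functional form for homophily or influence. Its identifying condition is equivalent to an observable moment equality. Without that condition, uniform consistency is possible if and only if the community size is $n^{o(1)}$, and we find the minimax exponent for polylogarithmic sizes. Finally, we prove a dichotomy for interventions. Those that only remove role models can be evaluated at the root-$n$ rate. Those that can add one, such as assigning a buddy, can be evaluated consistently but at no polynomial rate.

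## 1 Introduction

People who are linked in a network tend to have similar outcomes. They may influence one another, or unobserved traits may produce both the links and the outcomes. Shalizi and Thomas (2011) showed that the two explanations cannot in general be told apart.

The distinction matters especially in TCs, where peers are the intended means of treatment. Nath, Warren and Paul (2025), hereafter NWP, ask whether seeing a friend graduate helps a resident to graduate, and what would be gained by assigning a successful buddy. They regress graduation on the outcomes of friends who left earlier, and adjust for latent positions estimated under a random dot product graph (RDPG). Their theory requires the expected degree to grow faster than $\log^4 n$. In an 80-bed unit, however, a longer study adds residents without adding information about any one of them.

Other methods that recover latent traits also rely on growing information about each node (McFowland and Shalizi, 2023; Johnsson and Moon, 2021; Auerbach, 2022; Hayes and Levin, 2026). Jochmans (2023) avoids this for a linear model observed on many independent networks. Egami and Tchetgen Tchetgen (2024) obtain nonparametric identification from a pair of negative controls, under bridge function and completeness conditions, and assume weak dependence for inference. Clark (2026) bounds contagion in terms of sensitivity parameters that the analyst must supply. Designs based on random groups or facility turnover (Basse et al., 2024; Bayer et al., 2009) concern assigned peers rather than chosen friends.

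We use the fact that rolling admission randomizes the order of exit, even when the length of stay depends on latent traits. There are three main results.

1. Under a balance condition, the total role model effect is estimable at the optimal rate $n^{-1/2}$, uniformly in the size of the community. The condition allows any affinity between latent traits. The amount by which it fails is itself estimable, and it bounds the bias (Theorem 1).
2. Without balance, there is a sharp threshold in community size for consistent estimation (Theorem 2).
3. Interventions on the number of earlier-leaving friends have exactly two possible minimax rates, and buddy assignment has the slow one (Theorem 3).

We also show that the regression of NWP can have a large positive slope when there is neither influence nor homophily.

Several ingredients are borrowed. Future exposures are familiar negative controls (Flanders et al., 2011), and overdispersion has measured Poisson heterogeneity since Greenwood and Yule (1920). Our weights are related to those of Good and Toulmin (1956). Proposition 2 parallels formulas for known assignment mechanisms (Hu, Li and Wager, 2022; Borusyak and Hull, 2023). The minimax proofs use polynomial approximation and moment matching (Lepski et al., 1999; Wu and Yang, 2019). Cortez et al. (2022) extrapolate without network data in experiments. Our variance bound counts monotone paths, as in Nguyen and Onak (2008).

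## 2 Methods

### 2.1 Data and Problem Setup

The unit of time is the longest permitted stay. Admissions form a Poisson process of known rate $K\ge1$. Mean occupancy is $K$ times the mean stay, so we call $K$ the community size.

Resident $i$ has unobserved traits $U_i$, drawn independently from a distribution $\mu$ on any standard Borel space. The traits include the latent position and all private noise. They determine the stay $T_i=T(U_i)\in(0,1]$.

Let $t_i$ be the exit date and put $x_i=(t_i,U_i)$. Shifting each admission by its stay preserves the Poisson property, so the $x_i$ form a Poisson process with intensity $K\,dt\,\mu(du)$. We take the community to consist of the exits in $[0,H+2)$, for an integer $H\ge1$. The study population is $I=\{i:1\le t_i<H+1\}$, with expected size $n=KH$.

We observe $t_i$, $T_i$, graduation $S_i\in\{0,1\}$, and symmetric affirmation counts $A_{ij}$. Residents with $A_{ij}>0$ are *friends*. A friend is *senior* to $i$ if they leave before $i$, and *junior* otherwise. Write $D_i$ and $D_i'$ for the numbers of senior and junior friends. A *role model* is a senior friend who graduated.

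We use the following assumptions.

**(A1) Network model.** Given the points, the counts $A_{ij}$ are independent across pairs, and are zero unless the stays overlap. Their laws may depend arbitrarily on $(x_i,x_j)$. The friendship probability $\kappa$ satisfies
$$K\int\kappa(x,(t,u))\,\mu(du)\le\Lambda\qquad\text{for all }x,t.\tag{1}$$
Thus expected degrees are at most $2\Lambda$.

**(A2) Baseline outcome.** There is a function $b$ such that $S_i=b(x_i)$ whenever $i$ has no role model. Nothing is assumed about the other residents. Dependence of $b$ on the date allows trends and fixed common shocks.

**(A3) Role model mechanism.** For an arbitrary function $F$,
$$S_i=F\big(x_i,\{(x_j,A_{ij}):j\text{ is a role model of }i\}\big).$$
This implies (A2), and is used only where stated.

The linear and probit models of NWP, with exposure
$$R_i=\frac{\sum_jA_{ij}S_j1\{t_j<t_i\}}{\sum_jA_{ij}},$$
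satisfy (A2). We set $R_i=0$ for isolated residents. Throughout, $\Lambda$ is fixed, and the constants $c,C>0$ never depend on $K$ or $n$.

### 2.2 The role model estimands

Let $\mathbb E_x$ denote expectation for a resident inserted at $x=(t,u)$, whose index we omit. Define
$$\langle h\rangle=\frac1H\int_1^{H+1}\!\!\int h(t,u)\,\mu(du)\,dt .$$
The graduation rate without role models, and the *total role model effect*, are
$$\theta=\langle b\rangle,\qquad \tau=\frac1n\sum_{i\in I}S_i-\theta .$$
This is an attributable effect in the sense of Rosenbaum (2007), and it includes all cascades. Estimating $\tau$ amounts to estimating $\theta$.

For fixed $K$, one could identify $\theta$ from residents whose exit follows a whole term without exits. Such residents occur with probability $e^{-K}$. The substantive question is whether this cost can be avoided.

Other estimands depend on the state of the community, which need not forget its past. As in Bojinov and Shephard (2019), we define them conditionally on that past. Let $\mathcal F_s$ be generated by the residents leaving before $s$ and the ties among them. Put
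$$\bar{\mathbb E}_x=\mathbb E_x[\,\cdot\mid\mathcal F_{\lfloor t\rfloor-1}].$$
This conditions only on people who left before the resident was admitted.

Under (A3), let $S^{-j}$ be the outcome if $j$ is made to fail. The quantity
$$\phi=\Big\langle\bar{\mathbb E}_x\sum_{j\text{ senior friend}}(S-S^{-j})\Big\rangle$$
is the effect-on-the-treated version of the summed pairwise effect of NWP.

### 2.3 Measuring homophily from junior friends

Give each junior friend $j$ of $i$ a known weight
$$g_{ij}=g(t_j-t_i,T_i,T_j,A_{ij})\in[0,G],$$
with $G$ fixed and $g_{ij}=1$ when $T_i=T_j=1$. Set $g_{ij}=0$ for every other $j$. Define
$$\lambda(x)=\mathbb E_xD,\qquad\lambda'(x)=\mathbb E_x\sum_jg_{j}.$$
The network is *balanced* if $\lambda=\lambda'$ for almost every $x$ in the study period.

**Proposition 1.** *Suppose $T\ge\delta>0$, and let $a(u,v)\ge0$ be any symmetric affinity compatible with (1). The network is balanced in both of the following cases.*

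*(i) Overlapping residents are friends with probability $a(U_i,U_j)$, and $g_{ij}=T_i/T_j$.*

*(ii) $A_{ij}$ is Poisson with mean $a(U_i,U_j)\,o_{ij}$, where $o_{ij}$ is the length of the overlap, and*
$$g_{ij}=1\{j\text{ entered after }i\}+\frac{2(T_i-T_j)_+}{T_j}\,1\{2o_{ij}>T_j\}\Big\{1-\Big(1-\frac{T_j}{o_{ij}}\Big)^{A_{ij}}\Big\}.$$

Case (i) covers block models, RDPGs of any dimension and general graphons, each restricted to contemporaries. Case (ii) describes affirmations that accumulate while two people live together. The weights do not involve $a$.

### 2.4 Balanced estimator

Define
$$\hat\theta=\frac1n\sum_{i\in I}S_i\,1\{D_i=0\}\prod_j(1+g_{ij}).$$
To assess balance, put $Z_i=D_i-\sum_jg_{ij}$ and
$$\chi=\langle(\lambda-\lambda')^2\rangle,\qquad\hat\chi=\frac1n\sum_{i\in I}\Big(Z_i^2-D_i-\sum_jg_{ij}^2\Big).$$

**Theorem 1.** *Assume (A1) and (A2).*

*(a) The following are equivalent: the network is balanced; $\mathbb E\hat\chi=0$; $\hat\theta$ is unbiased for $\theta$ under every outcome mechanism satisfying (A2).*

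*(b) We have*
$$\mathbb E(\hat\chi-\chi)^2\le C/n,\qquad\mathbb E(\hat\theta-\theta)^2\le C(\chi+1/n).$$
*Over balanced models, the rate $n^{-1/2}$ is minimax for $\theta$.*

*(c) For a suitable $C$, the interval $\hat\theta\pm C(\hat\chi_+^{1/2}+n^{-1/4})$ has 95% coverage in every model, balanced or not. Under balance its expected length is $O(n^{-1/4})$. If $K\ge\sqrt n$ and $n$ is large, every interval with this coverage has expected length at least $cn^{-1/4}$ in some balanced model.*

The quantity $\chi$ plays the part of a sensitivity parameter for latent homophily. Here it is estimated from the network, without using any outcomes.

The estimator $\hat\theta$ relies on residents with no senior friends, who are rare when $\Lambda$ is large. The next estimator uses everyone.

**Proposition 2.** *Under (A1), (A3) and balance, $\hat\phi=n^{-1}\sum_{i\in I}S_iZ_i$ satisfies $\mathbb E(\hat\phi-\phi)^2\le C/n$.*

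When all stays equal 1, and apart from the ends of the study, $n\hat\phi$ is McNemar's difference. It counts friendships in which only the later leaver graduates, minus those in which only the earlier leaver does.

In the linear model of NWP, the graduation probability is $f(U_i)+\rho R_i$. Then $\mathbb E\tau=\rho\,\mathbb E[n^{-1}\sum_IR_i]$. Under balance, Theorem 1 therefore identifies $\rho$ for every $f$, provided role models occur at all. Since $\mathbb E_xZ=0$, the variable $Z_i$ is also an exogenous instrument for $R_i$.

### 2.5 Result without the balance condition

Balance can fail if, for example, motivated residents seek out people who are about to leave. Let $\mathcal R(n,K)$ be the minimax root mean squared error for $\theta$ over all models satisfying (A1) and (A2).

**Theorem 2.** *Let $n\to\infty$ with $1\le K\le n$.*

*(a) $\mathcal R(n,K)\to0$ if and only if $\log K=o(\log n)$.*

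*(b) If $K=(\log n)^{\alpha+o(1)}$ with $\alpha\ge0$, then*
$$\mathcal R(n,K)=n^{-1/\max(2,\,1+\alpha)+o(1)}.$$

*(c) The lower bounds hold even under (A3). Under (A3), if $\log K=o(\log n)$, then $\theta$ is uniformly consistently estimable from the pairs $(t_i,S_i)$ alone.*

Thus small communities observed over long periods are the favorable case. Under (A3), the network is not needed below the threshold, and observing it does not suffice above the threshold.

Part (c) also covers role models who act by preventing dropout. Let $t_i$ be the scheduled graduation date, and let $A$ record the ties that would form if nobody dropped out. Actual departures may then depend on earlier graduations, because the estimator uses neither departures nor ties.

### 2.6 Result on counterfactual interventions

Assume (A3). A *policy* is a Markov kernel $Q$ on $\{0,1,2,\dots\}$ with $Q(d,k)=0$ for $k>d+r_0$, for some fixed $r_0$. It is applied to one resident at a time. If that resident has $d$ senior friends, draw $k$ from $Q(d,\cdot)$.

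- If $k<d$, a random set of $d-k$ senior friends is made to fail.
- If $k>d$, then $k-d$ new senior friends are drawn independently from the resident's own distribution of senior friends. Their other ties follow (A1).

The value of the policy is $V_Q=\langle\bar{\mathbb E}_xS^Q\rangle$, where $S^Q$ is the resulting outcome. We say that $Q$ *adds* if $Q(d,k)>0$ for some $k>d$. The buddy policy is $Q(d,d+1)=1$.

Fix $0<\lambda_0<\lambda_1\le\Lambda$. Let $\mathcal R_Q$ be the minimax root mean squared error for $V_Q$ over balanced models satisfying (A1), (A3) and $\lambda_0\le\lambda(x)\le\lambda_1$ in the study period.

**Theorem 3.** *Fix $Q$. Uniformly over $4\Lambda\le K\le n$,*
$$\mathcal R_Q\asymp n^{-1/2}\qquad\text{if }Q\text{ does not add},$$
$$\mathcal R_Q=\exp\Big\{-(\log\gamma+o(1))\frac{\log n}{\log\log n}\Big\}\qquad\text{if }Q\text{ adds},$$
*where $\gamma=(\sqrt{\lambda_1}+\sqrt{\lambda_0})/(\sqrt{\lambda_1}-\sqrt{\lambda_0})$.*

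The slow rate is caused by the latent traits. If $\lambda(x_i)$ were observed, every policy could be evaluated at the rate $n^{-1/2}$, by (6) and Lemma 1 below.

In the models used for the lower bound, role models never harm, and every buddy of an at-risk resident graduates. The bound therefore applies to the successful buddy considered by NWP, once effects may vary between residents.

## 3 Results for a Community Without Peer Influence

A resident who stays longer sees more friends graduate. This creates an arrow from $T_i$ to the exposure that is absent from the causal diagram of NWP. It is a form of immortal time bias (Suissa, 2008).

**Proposition 3.** *Suppose ties are binary and all overlapping pairs are friends with the same probability. Independently, each resident either stays for time 1 and graduates, with probability $p\in(0,1)$, or stays for time $s<1$ and fails. Put $\bar T=p+(1-p)s$. Among residents with a friend, the population least squares slope of $S$ on $R$ is*
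$$\frac{\operatorname{Var}S}{\operatorname{Var}R}\cdot\frac{p\,\bar T(1-s)}{(1+\bar T)(s+\bar T)}>0.$$

All latent positions are equal here, so adjusting for them changes nothing. In contrast, our estimators of $\tau$ and $\phi$ have mean zero.

Table 1 evaluates the slope at the graduation rates and standard deviations of $R$ reported by NWP.

**Table 1.** Slope produced by length of stay alone, with $s=0.4$.

| | Male Unit 1 | Male Unit 2 | Female Unit |
|---|---|---|---|
| Graduation rate | 0.884 | 0.894 | 0.797 |
| Standard deviation of $R$ | 0.203 | 0.178 | 0.159 |
| Slope with no influence | 0.48 | 0.58 | 1.12 |
| OLS slope in NWP | 0.48 | 0.50 | 0.94 |

The value $s=0.4$ is an illustrative choice, and the calculation ignores covariates. It does not show that role models have no effect in these units. It shows that this bias can be as large as the published estimates.

## 4 Discussion

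### 4.1 Bed limits and other restrictions

The statistic $\hat\chi$ checks balance given Poisson admissions and (A1). It does not check those two assumptions, or (A2). Our constants grow rapidly with $\Lambda$, so Theorem 1(c) describes a rate rather than a calibrated interval. Apart from Theorem 2(c), we follow NWP in letting stays depend on traits but not on peers.

A unit that is always full does not have Poisson admissions, but the weighting idea still applies. Take any fixed schedule with equal stays, independent traits and ties as in Proposition 1(i). Let $M$ and $M'$ count the contemporaries who leave before and after a resident. The weight
$$1\{D=0\}\binom{M+M'}{D'}\Big/\binom{M'}{D'}$$
has conditional mean $\mathbb P(D+D'\le M'\mid U)$, which is close to one when ties are sparse. We have not extended the minimax theory to that design.

### 4.2 Lessons for TC clinicians

Entry and exit dates can do the work usually assigned to a network embedding. Under the assumptions above, routine records show how much existing role models contribute. They say far less about what an assigned buddy would contribute, unless one restricts how effects vary between residents. A buddy program is therefore a good candidate for a randomized trial.

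## A Appendix

### A.1 Preliminaries

We use four standard facts. For the first three, see Last and Penrose (2017) and, for independent edge variables, Last, Nestmann and Schulte (2021, Sections 4 and 5).

**Mecke equation.** The expected sum over ordered $r$-tuples of distinct residents equals the integral, against the $r$-fold intensity, of the expectation with those residents inserted. In particular, $\mathbb E\sum_{i\in I}f_i=n\langle\mathbb E_xf\rangle$.

**Marking.** Under $\mathbb E_x$, the pairs $(x_j,A_{ij})$ form a Poisson process. Hence senior friends, junior friends and non-friends form independent Poisson processes. If $h$ is bounded and a Poisson process has finite intensity $\nu$, then
$$\mathbb E\prod_j(1+h_j)=e^{\int h\,d\nu},\qquad\mathbb E\,e_r(h)=\frac{(\int h\,d\nu)^r}{r!},\tag{2}$$
where $e_r(h)$ is the $r$th elementary symmetric polynomial in the values $h_j$.

**Poincaré inequality.** Let $B$ be a square-integrable function of a Poisson process with independent edge variables. Then $\operatorname{Var}B\le\mathbb E\sum_v(B-B^{-v})^2$, where $B^{-v}$ is computed after deleting the point $v$.

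**Two-point bound** (Tsybakov, 2009, Chapter 2). Suppose two models have total variation distance at most $1/2$, or Kullback–Leibler (KL) divergence at most 1, and their targets differ by $\Delta$. Then every estimator has root mean squared error at least $c\Delta$ in one of them.

The next lemma controls dependence without limiting the strength of influence.

**Lemma 1.** *Assume (A1) and (A3). Let $W_i$ depend only on $x_i$ and on $(x_j,A_{ij})$ for the friends $j$ of $i$. Suppose $|W_i|\le w(D_i+D_i')$ with $w$ nondecreasing, and let $N\sim\mathrm{Poisson}(2\Lambda)$. For every $p>1$,*
$$\mathbb E\Big(\frac1n\sum_{i\in I}S_iW_i-\langle\bar{\mathbb E}_xSW\rangle\Big)^2\le\frac{C_{\Lambda,p}}n\{\mathbb E\,w(N)^{2p}\}^{1/p}.$$

*Proof.* For $1\le\ell\le H$, put
$$I_\ell=\{i:\ell\le t_i<\ell+1\},\quad B_\ell=\sum_{i\in I_\ell}S_iW_i,\quad\xi_\ell=B_\ell-\mathbb E[B_\ell\mid\mathcal F_{\ell-1}].$$
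By the Mecke equation, the error equals $n^{-1}\sum_\ell\xi_\ell$. Since $B_\ell$ is $\mathcal F_{\ell+2}$-measurable, terms three or more apart are orthogonal. Therefore
$$\mathbb E\Big(\sum_\ell\xi_\ell\Big)^2\le5\sum_\ell\mathbb E\xi_\ell^2.\tag{3}$$

Fix $\ell$ and consider the residents leaving in $[\ell-1,\ell+2)$. Call a path of friendships among them *monotone* if its exit dates are increasing or decreasing. Let $J(v)$ consist of $v$ and everyone joined to $v$ by a monotone path. This relation is symmetric.

Deleting $v\ne i$ can change $W_i$ only if $v$ is a friend of $i$. By (A3) and induction on exit dates, it can change $S_i$ only if an increasing path leads from $v$ to $i$. Writing $w_i=w(D_i+D_i')$, we get
$$|B_\ell-B_\ell^{-v}|\le2\sum_{i\in J(v)\cap I_\ell}w_i.$$
Apply the Poincaré inequality given $\mathcal F_{\ell-1}$, treating ties to earlier residents as extra marks. With Cauchy–Schwarz, this gives
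$$\mathbb E\xi_\ell^2\le4\,\mathbb E\sum_{i\in I_\ell}w_i^2\,\Gamma_i,\qquad\Gamma_i=\sum_{v\in J(i)}|J(v)|.\tag{4}$$

We now bound the moments of $\Gamma_i$. For an integer $q$, the power $\Gamma_i^q$ counts sequences $(v_1,v_1',\dots,v_q,v_q')$ with $v_s\in J(i)$ and $v_s'\in J(v_s)$. Process these $2q$ residents in order, starting from the tree $\{i\}$. Each one ends a monotone path that starts in the current tree. Attach the part of that path after its last visit to the tree.

Step $s$ adds $r_s\ge0$ new residents, in one of two time directions, at one of $1+r_1+\dots+r_{s-1}$ places. These choices and the new residents determine the sequence. The ties of a tree are distinct, hence conditionally independent. Apply the Mecke equation, integrate the traits from the leaves inward using (1), and integrate the ordered dates over a window of length 3. We obtain
$$\mathbb E_x\Gamma^q\le\Big\{\sum_{r\ge0}2(1+r)^{2q}\frac{(3\Lambda)^r}{r!}\Big\}^{2q}<\infty .$$

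Under $\mathbb E_x$, the degree is Poisson with mean at most $2\Lambda$. Hölder's inequality in (4) gives $\mathbb E\xi_\ell^2\le C_{\Lambda,p}K\{\mathbb Ew(N)^{2p}\}^{1/p}$. Now use (3) and $n=KH$. ∎

**The mentor model.** The lower bounds use the following construction, with $K\ge4\Lambda$.

- All stays equal 1. Each resident is a mentor or a novice with probability $1/2$.
- Mentors always graduate. Ties are binary and only join novices to mentors.
- A novice has latent values $\lambda,\lambda'\in[0,\Lambda]$. They befriend each overlapping mentor with probability $2\lambda/K$ if the mentor leaves first, and $2\lambda'/K$ otherwise.
- Given the network and these values, novices graduate independently, with probability $y(D,\lambda)$.

Assumptions (A1) and (A3) hold. If $\lambda'=\lambda$, the network is balanced, and mentors have $\lambda(x)=\mathbb E\lambda$.

In each comparison below, novices outside $I$ behave identically in the two models. We reveal who is a mentor, which can only help the statistician. Given dates and classes, the records of different novices are independent. Hence the total variation distance and the KL divergence are each at most $n/2$ times their expected value for one novice in $I$. The expectation is over the numbers $M,M'$ of overlapping mentors who leave earlier and later. These are independent Poisson$(K/2)$ variables.

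**Chebyshev polynomials.** On an interval $[\lambda_0,\lambda_1]$ with $\lambda_0\ge0$, write
$$\lambda=\frac{\lambda_1+\lambda_0}2-\frac{\lambda_1-\lambda_0}2\cos\varphi,\qquad\Psi_m(\lambda)=\cos m\varphi .$$
The *arcsine law* makes $\varphi$ uniform on $[0,\pi]$. Under it, $\Psi_m$ is orthogonal to all polynomials of degree below $m$. For an entire function $h$ and $\varrho\ge1$, Cauchy's estimate in the variable $e^{i\varphi}$ gives
$$|\mathbb E\,\Psi_m(\lambda)h(\lambda)|\le\varrho^{-m}\max_{|z|\le\lambda_1\varrho}|h(z)|.\tag{5}$$

Finally, put $L_n=\log n/\log\log n$. If $m\sim\beta L_n$, then $m!=n^{\beta+o(1)}$ and $C^m=n^{o(1)}$.

### A.2 Proofs

**Proof of Proposition 1.** Fix $x_i$ and the traits of $j$, and write $a=a(U_i,U_j)$. The stays overlap when $t_j-t_i\in(-T_i,T_j)$. It suffices to match the senior and junior contributions after integrating over $t_j$.

In (i), they are $KaT_i$ and $KaT_j\cdot T_i/T_j$.

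In (ii), put $\pi(o)=1-e^{-ao}$. For $t_j<t_i$, the overlap is $\min(T_i+t_j-t_i,T_j)$. Seniors therefore contribute
$$K\int_0^{\min(T_i,T_j)}\pi(o)\,do+K(T_i-T_j)_+\,\pi(T_j).$$
Juniors who entered after $i$ have overlaps spread with unit density over $(0,\min(T_i,T_j))$, which gives the first term. If $T_j<T_i$, the junior overlaps exceeding $T_j/2$ occupy length $T_j/2$. At each of them, $\mathbb E[1-(1-T_j/o)^{A_{ij}}]=\pi(T_j)$, which gives the second term. On this range $|1-T_j/o|\le1$, so $0\le g\le1+4/\delta$. ∎

**Proof of Theorem 1.** (a) If $D_i=0$, then $S_i=b(x_i)$. By independence of senior and junior friends, and by (2),
$$\mathbb E\hat\theta=\langle b\,e^{\lambda'-\lambda}\rangle .$$
Let $h=1$ on senior friends and $h=-g$ on junior friends. The summand of $\hat\chi$ is $2e_2(h)$, so (2) gives $\mathbb E\hat\chi=\chi$. Thus balance is equivalent to $\mathbb E\hat\chi=0$, and it implies unbiasedness. If balance fails, then $\hat\theta$ is biased for $b=1\{\lambda'>\lambda\}$ or for $b=1\{\lambda'<\lambda\}$.

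(b) Apply Lemma 1 to the mechanism $S_i=b(x_i)$ with $w(d)=(1+G)^d$, and to $S_i\equiv1$ with $w(d)=(1+G)^2d^2$. In both cases $\bar{\mathbb E}_x$ agrees with $\mathbb E_x$, since all friends leave after $t-1$. So $\hat\theta$ and $\hat\chi$ have variances at most $C/n$. As $\lambda'\le G\Lambda$,
$$|\mathbb E\hat\theta-\theta|\le e^{G\Lambda}\langle|\lambda'-\lambda|\rangle\le e^{G\Lambda}\sqrt\chi .$$
For the lower bound, take no ties and independent outcomes with mean $1/2$ or $1/2+c/\sqrt n$.

(c) By Chebyshev's inequality, with probability at least 0.95 both $|\hat\theta-\mathbb E\hat\theta|$ and $|\hat\chi-\chi|$ are at most $C/\sqrt n$. The bias bound then gives coverage. Under balance, $\mathbb E\hat\chi_+^{1/2}\le(\mathbb E\hat\chi^2)^{1/4}\le Cn^{-1/4}$.

For the lower bound, put $\epsilon=c_0n^{-1/4}$ and
$$\eta=\log\frac{K-\Lambda-2\epsilon}{K-\Lambda+2\epsilon}\sim-\frac{4\epsilon}K .$$
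Consider two mentor models, both with $\lambda'=\Lambda/2$ and with $y=1$ for $D\ge1$.

- In the balanced model, $\lambda=\Lambda/2$ and $y(0,\lambda)$ has log odds $K\eta/2$.
- In the alternative, $\lambda=\Lambda/2\pm\epsilon$ with equal probabilities, and $y(0,\lambda)=1\{\lambda>\Lambda/2\}$.

The values of $\theta$ differ by $(1+o(1))\epsilon/4$.

Put $\pi=\Lambda/K$ and $v=(2\epsilon/K)^2/\{\pi(1-\pi)\}$. For one novice's ties, the chi-squared divergence of the alternative from the balanced model is $\{(1+v)^M+(1-v)^M\}/2-1$. Its mean is $\cosh(Kv/2)-1=O(\epsilon^4)$.

Given $D=0$, the log odds of graduation are $M\eta$ and $K\eta/2$. The KL divergence between these Bernoulli laws is at most $\eta^2(M-K/2)^2/8$, with mean $O(\epsilon^2/K)$.

The total divergence is therefore $O(n\epsilon^4+n\epsilon^2/K)=O(c_0^4+c_0^2)$. For small $c_0$, Pinsker's inequality makes the total variation at most $1/2$. In the balanced model, any interval with uniform 95% coverage then contains both values of $\theta$ with probability at least $0.4$. ∎

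**Proof of Proposition 2.** Put $y_x(k)=\bar{\mathbb E}_x[S\mid D=k]$. Given $D=k$, the senior friends are independent draws from one distribution, independent of the non-friends. Under (A3), making a friend fail has the same effect on others as deleting them. Therefore
$$\bar{\mathbb E}_x\sum_j(S-S^{-j})=\sum_ke^{-\lambda}\frac{\lambda^k}{k!}\,k\,\{y_x(k)-y_x(k-1)\}=\bar{\mathbb E}_x[S(D-\lambda)].$$
The junior friends are independent of $(S,D)$. By balance, the right side equals $\bar{\mathbb E}_x[SZ]$. Apply Lemma 1 with $w(d)=(1+G)d$. ∎

**Proof of Theorem 2.**

*Upper bound.* Give resident $j$ the mark $h_{ij}=1$ if $t_i<t_j<t_i+1$. Give the mark $-1$ if $t_i-1<t_j<t_i$ and $j$ is not a friend of $i$. All other marks are zero. Under $\mathbb E_x$, the nonzero marks are independent of $D$, with $\int h\,d\nu=\lambda$ and $v:=\int h^2d\nu\le2K$.

For $m\ge1$, estimate $\theta$ by $n^{-1}\sum_IS_iW_i$, where
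$$W_i=1\{D_i=0\}\sum_{r\le m}e_r(h_{i\cdot}).$$
By (2), $\mathbb E_xW=e^{-\lambda}\sum_{r\le m}\lambda^r/r!$. So the bias is at most $\Lambda^{m+1}/(m+1)!$.

Again by (2), $\mathbb E_x\prod_j(1+zh_j)(1+z'h_j)=e^{\lambda z+\lambda z'+vzz'}$. For $r\le m$, comparing coefficients gives
$$\mathbb E_xe_r^2=\sum_{s\le r}\frac{v^s}{s!}\Big(\frac{\lambda^{r-s}}{(r-s)!}\Big)^2\le e^{2\Lambda+m}\max(1,2K/m)^m .$$

Inserting another resident either makes $W$ zero or replaces $e_r$ by $e_r+he_{r-1}$ with $|h|\le1$. By Cauchy–Schwarz and the Mecke equation, the block sums $B_\ell=\sum_{I_\ell}b(x_i)W_i$ satisfy
$$\mathbb EB_\ell^2\le\mathbb E\Big[|I_\ell|\sum_{i\in I_\ell}W_i^2\Big]\le(K+4K^2)(m+1)^2\sup_{x,\,r\le m}\mathbb E_xe_r^2 .$$
Blocks three or more apart are independent. Hence
$$\mathcal R(n,K)\le C^m\Big\{\frac1{m!}+\sqrt{\frac Kn}\,\max(1,K/m)^{m/2}\Big\}.$$

If $\log K=o(\log n)$, this tends to zero when $m\to\infty$ slowly enough. In (b), take $m\sim\beta L_n$. The bound becomes
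$$n^{-\beta+o(1)}+n^{\{\beta(\alpha-1)_+-1\}/2+o(1)},$$
and we choose $\beta=1/\max(2,1+\alpha)$.

*Lower bound.* The bound $cn^{-1/2}$ from Theorem 1 settles $\alpha\le1$. In the remaining cases we may assume $K\ge4\Lambda$.

Use the mentor model with $\lambda'=0$ and with $\lambda$ arcsine on $[0,\Lambda]$. Put $\omega=1-2\Lambda/K\in[1/2,1)$. Let $y=1$ for $D\ge1$, and
$$y_\pm(0,\lambda)=\tfrac12\pm\tfrac14e^{(\lambda-\Lambda)/\omega}\Psi_m(\lambda).$$
The series for the modified Bessel function gives $|\mathbb Ee^{-z\cos\varphi}\cos m\varphi|\ge(z/2)^m/m!$ for $z>0$. Hence
$$|\theta_+-\theta_-|\ge\frac{e^{-\Lambda}(\Lambda/4)^m}{4\,m!}.$$

For one novice, the two laws differ only on $\{D=0\}$, which has probability $p_M\ge\omega^M$. The two outcomes on this event have probabilities $p_M/2\pm\epsilon_M$, where
$$\epsilon_M=\tfrac14\mathbb E_\lambda\big[e^{(\lambda-\Lambda)/\omega}\Psi_m(\lambda)(1-2\lambda/K)^M\big],\qquad|\epsilon_M|\le p_M/4 .$$
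Bounding KL by the chi-squared divergence gives at most $32\epsilon_M^2/\omega^M$.

Let $\tilde\lambda$ be an independent copy of $\lambda$. Using $\mathbb Ez^M=e^{K(z-1)/2}$ and then orthogonality,
$$\mathbb E\frac{32\epsilon_M^2}{\omega^M}=2e^{-\Lambda/\omega}\,\mathbb E\big[\Psi_m(\lambda)\Psi_m(\tilde\lambda)e^{2\lambda\tilde\lambda/(K\omega)}\big]\le2\sum_{s\ge m}\frac{(4\Lambda^2/K)^s}{s!}\le\frac{C^m}{K^mm!}.$$
Thus $\mathcal R(n,K)\ge c^m/m!$ whenever $K^mm!\ge C^mn$.

If $K\ge n^\delta$ along a subsequence, take $m=\lceil2/\delta\rceil$. The risk stays bounded away from zero, which completes (a). For (b), take $m\sim\beta L_n$ with any $\beta>1/(1+\alpha)$. All these models satisfy (A3).

*Estimation without the network.* Assume (A3). For $x=(t,u)$, retain each resident leaving in $(t-1,t)$ independently with probability $q$. Let $f_x(q)$ be the resulting graduation probability under $\bar{\mathbb E}_x$. Then $f_x(0)=b(x)$.

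If $X$ counts the exits in $(t-1,t)$, the Poisson likelihood ratio gives
$$f_x(q)=\bar{\mathbb E}_x[S\,q^Xe^{K(1-q)}].$$
So $f_x$ is entire, and $f_x^{(r)}(1)=\bar{\mathbb E}_x[S\,P_r(X)]$ for known polynomials with $|P_r(X)|\le(X+K)^r$.

Call a resident in this window an *ancestor* if an increasing path leads from them to $x$. Scan backward in time. After $k$ ancestors have been found, (1) shows that new ones appear at rate at most $\Lambda(k+1)$. If $N_x$ is their total number, $N_x+1$ is therefore dominated by a Yule process at time 1, which is geometric with mean $e^\Lambda$.

Only the retention of ancestors affects $S$. Given the configuration, the graduation probability is thus a polynomial in $q$, with modulus at most $(|q|+|1-q|)^{N_x}$ for complex $q$. It follows that $|f_x|\le C$ on an ellipse $\mathcal E$ surrounding $[0,1]$, where $C$ and $\mathcal E$ depend only on $\Lambda$.

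By Runge's theorem, $1/z$ is a uniform limit on $\mathcal E$ of rational functions with poles only at $1$ and $\infty$. Insert these in Cauchy's formula for $f_x(0)$. For each $\epsilon>0$, we obtain $m$ and $c_0,\dots,c_m$, depending only on $\epsilon$ and $\Lambda$, with
$$\Big|b(x)-\sum_{r\le m}c_rf_x^{(r)}(1)\Big|\le\epsilon .$$

Use the weights $W_i=\sum_rc_rP_r(X_i)$. Their block sums satisfy $\mathbb EB_\ell^2\le C_\epsilon K^{2m+2}$, and (3) still applies. The mean squared error is at most $2\epsilon^2+C_\epsilon K^{2m+1}/n$. Letting $\epsilon\to0$ slowly proves (c). ∎

**Proof of Theorem 3.**

*Identification.* As in Proposition 2, a resident moved from $d$ to $k$ senior friends graduates with probability $y_x(k)$. Therefore
$$\bar{\mathbb E}_xS^Q=\sum_{d,k}e^{-\lambda}\frac{\lambda^d}{d!}Q(d,k)\,y_x(k)=\bar{\mathbb E}_x\Big[S\sum_{r\ge-r_0}q_{D,r}\lambda^r\Big],\tag{6}$$
where $q_{k,r}=Q(k+r,k)\,k!/(k+r)!$, taken as zero if $k+r<0$. For $r\ge0$, we have $q_{k,r}\le1/r!$ and $q_{k,-r}\le k^r$.

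By (2) and balance, $r!\,e_r(g)$ has mean $\lambda^r$. It is independent of $(S,D)$. We may therefore substitute it for any nonnegative power of $\lambda$ in (6).

*Policies that do not add.* Only nonnegative powers occur in (6). The substituted weight satisfies
$$0\le W\le\sum_re_r(g)\le(1+G)^{D'}.$$
Lemma 1 gives the upper bound. For the lower bound, use mentor models with $\lambda=\lambda'=\lambda_0$ and constant $y$ equal to $1/2$ or $1/2+c/\sqrt n$.

*Policies that add: upper bound.* For $\zeta>1$,
$$\frac1\pi\int_0^\pi\frac{\cos m\varphi}{\zeta-\cos\varphi}\,d\varphi=\frac{(\zeta+\sqrt{\zeta^2-1})^{-m}}{\sqrt{\zeta^2-1}}.$$
Differentiate $s-1$ times and set $\zeta=(\lambda_1+\lambda_0)/(\lambda_1-\lambda_0)$, so that $\zeta+\sqrt{\zeta^2-1}=\gamma$. Under the arcsine law on $[\lambda_0,\lambda_1]$, this gives
$$\mathbb E[\Psi_m(\lambda)\lambda^{-s}]=(c_s+o(1))\,m^{s-1}\gamma^{-m},\qquad c_s>0.\tag{7}$$

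For $1\le s\le r_0$, replace $\lambda^{-s}$ in (6) by its Chebyshev series truncated at degree $m$. By (7), the uniform error is at most $Cm^{r_0}\gamma^{-m}$. The bias has the same order, because $D$ has bounded moments. By the Chebyshev recurrence, the monomial coefficients are at most $C^m$.

Now substitute $r!\,e_r(g)$ for $\lambda^r$. With $(d)_r$ denoting a falling factorial, the weight is bounded by $w(D+D')$, where
$$w(d)=(1+G)^d+C^md^{r_0}\sum_{r\le m}(d)_r .$$
We have $(d)_r\le r!\,2^d$ and $\mathbb E[(N)_rz^N]=(2\Lambda z)^re^{2\Lambda(z-1)}$. Applying the first bound to $2p-1$ of the $2p$ powers of $(N)_r$ gives
$$\mathbb Ew(N)^{2p}\le C^m(m!)^{2p-1}.$$
By Lemma 1, the stochastic error has mean square at most $C^m(m!)^{2-1/p}/n$.

Take $m\sim(1-\epsilon)L_n$, and choose $p>1$ with $(1-\epsilon)(2-1/p)<1$. The stochastic error is then polynomially small, and $\mathcal R_Q\le\gamma^{-(1-\epsilon+o(1))L_n}$.

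*Policies that add: lower bound.* Fix $k$ such that $Q(d,k)>0$ for some $d<k$. Use the mentor model with $\lambda'=\lambda$ arcsine on $[\lambda_0,\lambda_1]$. Let $y=0$ for $D<k$, let $y=1$ for $D>k$, and put
$$y_\pm(k,\lambda)=\tfrac12\pm\tfrac12(\lambda_0/\lambda)^k\Psi_m(\lambda).$$
Both models belong to the class. Their values are deterministic and differ by $\tfrac12\lambda_0^k\,\mathbb E[\Psi_m(\lambda)f(\lambda)]$, where
$$f(\lambda)=e^{-\lambda}\sum_dQ(d,k)\frac{\lambda^{d-k}}{d!}.$$
The function $f$ is the sum of an entire function and a nonzero linear combination of $\lambda^{-1},\dots,\lambda^{-k}$. By (7), and by (5) with $\varrho=2\gamma$, the pole of highest order dominates. For large $m$, the values therefore differ by at least $c\gamma^{-m}$.

With $\pi=2\lambda/K$, the total variation distance for one novice is
$$\sum_l\Big|\mathbb E_\lambda\Big[\Psi_m(\lambda)\Big(\frac{2\lambda_0}K\Big)^k\binom Mk\binom{M'}l\pi^l(1-\pi)^{M-k+M'-l}\Big]\Big|.$$
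By (5), this is at most
$$\varrho^{-m}\Big(\frac{2\lambda_0}K\Big)^k\binom Mk\Big(1+\frac{4\lambda_1\varrho}K\Big)^{M-k+M'},$$
whose mean over $M,M'$ is $\varrho^{-m}e^{4\lambda_1\varrho}\lambda_0^k/k!$.

Take $\varrho=m\sim(1+\epsilon)L_n$. The distance between the full models is at most $Cn(e^{4\lambda_1}/m)^m\to0$, uniformly in $K$. Hence $\mathcal R_Q\ge\gamma^{-(1+\epsilon+o(1))L_n}$. Since $\epsilon$ is arbitrary, the bounds match. ∎

**Proof of Proposition 3.** Let $a$ be the friendship probability. A resident with stay $T$ has friends at total intensity $Ka(T+\bar T)$, of which role models account for $KapT$. Given any positive number of friends, the expected fraction of role models is therefore $pT/(T+\bar T)$. It follows that
$$\operatorname{Cov}(S,R)=\operatorname{Var}(S)\Big\{\frac p{1+\bar T}-\frac{ps}{s+\bar T}\Big\}.$$
Simplifying and dividing by $\operatorname{Var}R$ gives the result. ∎
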